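# A Short Proof of Asymptotic Normality for Social Effects Estimated with Randomized and Observational Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chan, Estrada, Huynh, Jacho-Chávez, Lam and Sánchez-Aragón (2026) state that a GMM estimator of the linear-in-means model, instrumented through a randomized network, is consistent and asymptotically normal under $\psi$-dependence. This paper gives a short, self-contained proof based on truncation, a counting inequality and a differential equation for the characteristic function. The statement cannot be proved exactly as printed: two examples satisfy its listed assumptions and have non-normal limits. We prove it, with its conclusions and rate conditions unchanged, after making explicit the conditions on which the original argument relies. The same proof covers randomized links between agents who are far apart in the network of interest.

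## 1 Introduction

The linear-in-means model (Manski, 1993; Bramoullé, Djebbari and Fortin, 2009) relates the outcomes of $n$ agents to the outcomes and characteristics of their peers:

$$\mathbf y=\beta_0\mathbf W\mathbf y+\mathbf W\mathbf X\boldsymbol\delta_0+\widetilde{\mathbf X}\boldsymbol\gamma_0+\boldsymbol\varepsilon,\qquad \widetilde{\mathbf X}=[\mathbf 1,\mathbf X].\tag{1.1}$$

When agents choose their peers, the adjacency matrix $\mathbf W$ is endogenous. Chan et al. (2026) therefore build instruments from a second, randomized network $\mathbf W_0$. Their main result, Theorem 2, asserts that the resulting GMM estimator is consistent and root-$n$ asymptotically normal.

Their proof passes through seven auxiliary results. It takes its hard steps from Kojevnikov, Marmer and Song (2021), hereafter KMS: a covariance inequality for nonlinear transformations (Theorem A.2) and a normal approximation by Stein's method (Lemmas A.2 and A.3). We know of no other proof. Related GMM theory also draws on KMS; see Sasaki (2025) and Niu and Xu (2026).

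The proof given here has four lemmas and imports no limit theorem for dependent data. It solves no Stein equation and smooths no indicator function. A three-line truncation argument replaces the general covariance inequality.

The characteristic-function argument is that of Bolthausen (1982), following Stein (1972) and Tikhomirov (1980). Bounding its error terms by covariances over triples and quadruples follows KMS, and truncation is a classical device. Row and column sum conditions come from Kelejian and Prucha (1998, 2001), whose central limit theorem treats quadratic forms in independent variables. Liu (2024) treats U-statistics of dependent data by Stein's method. The step that we believe to be new is Lemma B.2, which shows that the KMS sparsity condition for one network also controls sums along the links of a second.

We depart from the printed statement in one respect, and some departure is unavoidable. Its listed assumptions do not imply its conclusion, so we center the scores conditionally on the networks and add Assumptions A and B below.

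Section 2 fixes notation, Section 3 covers identification, and Section 4 states the theorem. Section 5 gives the counterexamples and Section 6 concludes. The appendices contain the proofs.

## 2 Preliminaries

As in the original proof, (1.1) holds for the $n$ observed agents, and the nonnegative matrices $\mathbf W$ and $\mathbf W_0$ are treated as constants. Probabilities are thus conditional on the networks unless stated otherwise. We usually suppress the index $n$. The symbol $\lesssim$ and the word "bounded" refer to constants that depend neither on $n$ nor on the nodes.

Let $\mathcal G$ and $\mathcal G_0$ be the undirected graphs underlying $\mathbf W$ and $\mathbf W_0$. Let $d(i,j)$ be the path distance in $\mathcal G$, extended to sets of nodes by taking the minimum. Write $\|f\|_{BL}=\|f\|_\infty+\operatorname{Lip}(f)$, where the Lipschitz constant refers to the sum over nodes of Euclidean distances. This norm is submultiplicative.

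**Definition 2.1** (Doukhan and Louhichi, 1999; KMS). An array of random vectors $\{\mathbf r_i\}$ is *$\psi$-dependent* with coefficients $\lambda_d=\lambda_{n,d}$, where $\lambda_0=1$, if

$$|\operatorname{cov}(f(\mathbf r_I),g(\mathbf r_J))|\le C\,|I|\,|J|\,\|f\|_{BL}\|g\|_{BL}\,\lambda_d\tag{2.1}$$

for all bounded Lipschitz $f,g$ and all node sets with $d(I,J)\ge d$.

With $C\ge1$, the case $d=0$ is automatic. Replacing $\lambda_d$ by $\min_{s\le d}\lambda_s$ preserves (2.1) and all rate conditions below. We therefore take $\lambda_d$ to be nonincreasing in $d$.

## 3 Peer Effects Model and Identification

For a fixed $\kappa\ge2$, the regressors and instruments are

$$\mathbf D=[\mathbf W\mathbf y,\mathbf W\mathbf X,\widetilde{\mathbf X}],\qquad \mathbf Z=[\mathbf W_0^\kappa\mathbf X,\dots,\mathbf W_0\mathbf X,\widetilde{\mathbf X}].$$

Let $\mathbf z_i^\top$ be row $i$ of $\mathbf Z$, and put $\mathbf Q_n=n^{-1}\mathbb E[\mathbf Z^\top\mathbf D]$. The population matrices in the asymptotic variance are understood as the finite limits

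$$\mathbf Q=\lim\mathbf Q_n,\qquad \boldsymbol\Omega=\lim n^{-1}\operatorname{var}(\mathbf Z^\top\boldsymbol\varepsilon),$$

whose existence is part of the setting. Numbered assumptions keep their numbers from Chan et al. (2026).

**Assumption 1** (Exogeneity). $\mathbb E[\mathbf z_i\varepsilon_i]=\mathbf 0$ for all $i$.

Chan et al. state this unconditionally but use it conditionally on $\mathcal G$. Design 2 in Section 5 shows that the unconditional version is not enough.

**Assumption 2** (Linear model). $\mathbf y=\mathbf D\boldsymbol\theta_0+\boldsymbol\varepsilon$, where $\boldsymbol\theta_0=(\beta_0,\boldsymbol\delta_0^\top,\boldsymbol\gamma_0^\top)^\top$.

**Assumption 3** (Relevance). $\mathbf Q$ has full column rank.

**Theorem 1** (Identification). *Under Assumptions 1 and 2, whenever $\mathbf Q_n$ has full column rank, $\boldsymbol\theta_0$ is the unique solution of $\mathbb E[\mathbf Z^\top(\mathbf y-\mathbf D\boldsymbol\theta)]=\mathbf 0$.*

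## 4 Estimation

Let the weighting matrix $\mathbf A_n$ converge in probability to a symmetric positive definite $\mathbf A$. The estimator is

$$\widehat{\boldsymbol\theta}=(\mathbf D^\top\mathbf Z\mathbf A_n\mathbf Z^\top\mathbf D)^{-1}\mathbf D^\top\mathbf Z\mathbf A_n\mathbf Z^\top\mathbf y.$$

**Assumption 4** (Weak dependence). The array $\mathbf r_i=(\mathbf x_i^\top,\varepsilon_i)^\top$ satisfies (2.1).

The original Assumption 5 asks for higher moments of products, and Assumption 6 asks that $n^{-2}\sum_{i\ne j}\lambda_{d(i,j)}\to0$. We do not invoke them.

**Assumption 7** (Moments). For some $\epsilon>0$, all products $r_{i,q}r_{j,\ell}$ are bounded in $L^{1+\epsilon}$.

Let $s_i(d)$ be the number of nodes at distance exactly $d$ from $i$. With $\max\emptyset=0$, define

$$a_i(d)=\max_{h:\,d(i,h)=d}\#\{l:\ d(i,l)\le m,\ d(h,l)\ge d\},$$

$$c_n(d,m,k)=\inf_{u>1}\Big[\frac1n\sum_i a_i(d)^{ku}\Big]^{1/u}\Big[\frac1n\sum_i s_i(d)^{u/(u-1)}\Big]^{1-1/u}.$$

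**Assumption 8** (Sparsity). For some $p>4$, the scores $\mathbf z_i\varepsilon_i$ are bounded in $L^p$. Put $\sigma_{n,q}^2=\operatorname{var}(\sum_i z_{i,q}\varepsilon_i)$. There are integers $m=m_n\to\infty$ such that, for $k=1,2$,

$$\frac{n}{\sigma_{n,q}^{2+k}}\sum_{d\ge0}c_n(d,m,k)\lambda_d^{1-(2+k)/p}\to0,\qquad \frac{n^2\lambda_m^{1-1/p}}{\sigma_{n,q}}\to0.$$

These two limits are needed for only one coordinate $q$. Write $\omega_k(d)=\lambda_d^{1-(2+k)/p}$. Since $\sigma_{n,q}^2\lesssim n$, they give

$$\sum_{d\ge0}c_n(d,m,k)\,\omega_k(d)=o(n^{k/2}),\qquad n^{3/2}\lambda_m^{1-1/p}\to0.\tag{4.1}$$

The next two assumptions are absent from the original list.

**Assumption A** (Stability). The row sums of $\mathbf W$ and $\mathbf W_0$ are bounded. Also $\|\beta_0\mathbf W\|\le\varrho$ for a constant $\varrho<1$, in either the maximum row sum norm or the spectral norm.

This is automatic for row-normalized matrices with $|\beta_0|<1$, the specification of the original simulations and application. It justifies the term-by-term treatment of $(\mathbf I-\beta_0\mathbf W)^{-1}$ that the original proof also uses.

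**Assumption B** (Instruments). At least one of the following holds.

- **(a)** Every link of $\mathcal G_0$ is a link of $\mathcal G$, and the scores $\mathbf z_i\varepsilon_i$ also satisfy (2.1).
- **(b)** The column sums of $\mathbf W_0$ are bounded. Moreover, $\mathbf x_j$ and $\varepsilon_i\mathbf x_j$ are bounded in $L^p$ whenever $\mathbf x_j$ enters $\mathbf z_i$.

Case (a) is what the original proof takes for granted. Its law of large numbers bounds the number of an agent's neighbors in $\mathcal G\cup\mathcal G_0$ by the number in $\mathcal G$. Its central limit theorem applies KMS directly to the scores. Case (b) assumes nothing about the dependence of the scores, and it lets randomized links join agents at any distance in $\mathcal G$.

**Theorem 2.** *Let Assumptions 1–4, 7, 8, A and B hold, and put $\mathbf H=(\mathbf Q^\top\mathbf A\mathbf Q)^{-1}\mathbf Q^\top\mathbf A$. Then $\widehat{\boldsymbol\theta}=\boldsymbol\theta_0+o_p(1)$ and*

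$$\sqrt n(\widehat{\boldsymbol\theta}-\boldsymbol\theta_0)\xrightarrow{d}\mathcal N(\mathbf 0,\boldsymbol\Sigma),\qquad\boldsymbol\Sigma=\mathbf H\boldsymbol\Omega\mathbf H^\top.$$

*When $\mathbf A=\boldsymbol\Omega^{-1}$, the variance is $\boldsymbol\Sigma=(\mathbf Q^\top\boldsymbol\Omega^{-1}\mathbf Q)^{-1}$.*

*If Assumption 1 is weakened to boundedness of $\boldsymbol\mu_n=n^{-1/2}\mathbb E[\mathbf Z^\top\boldsymbol\varepsilon]$, the same limit holds for $\sqrt n(\widehat{\boldsymbol\theta}-\boldsymbol\theta_0)-\mathbf H\boldsymbol\mu_n$.*

Appendix A gives the proof. If the hypotheses hold for almost every realization of the networks, with the same $\mathbf Q$, $\boldsymbol\Omega$ and $\mathbf A$, then the conclusions also hold unconditionally, by dominated convergence.

## 5 Counterexamples

Both designs have one regressor with independent standard normal entries, row-normalized matrices and $\kappa=2$. The outcome is $\mathbf y=\mathbf W\mathbf x+\boldsymbol\varepsilon$, so $\beta_0=0$. The model is just identified, and $\mathbf A_n$ plays no role.

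In both designs $\mathcal G$ has degrees at most two, and given the networks the $\mathbf r_i$ are independent and Gaussian. Hence we may take $\lambda_d=0$ for $d\ge1$, while $c_n(0,m,k)\le(2m+1)^k$ and $\sigma_{n,q}^2$ is of order $n$. All of the original Assumptions 4–8 then hold with $m=\lceil\log n\rceil$, and so does Assumption A.

On a long cycle, the second moment matrix of $((\mathbf W^2\mathbf x)_i,(\mathbf W\mathbf x)_i,1,x_i)$ is the nonsingular matrix

$$\boldsymbol\Gamma=\begin{pmatrix}3/8&0&0&1/2\\0&1/2&0&0\\0&0&1&0\\1/2&0&0&1\end{pmatrix}.$$

### Design 1: Hubs in the Randomized Network

Assign the agents at random to the positions of two equal wheels, each a cycle with a hub joined to all of its nodes. This is $\mathcal G_0$. Deleting the spokes gives $\mathcal G$. Let the errors be independent standard normal variables, independent of everything else. Then Assumption 1 holds both conditionally and unconditionally.

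Let $h_c$ be the regressor of hub $c$, and let $\bar x_c$ be the mean regressor on its cycle. On that cycle,

$$(\mathbf W_0\mathbf x)_i=\tfrac23(\mathbf W\mathbf x)_i+\tfrac13h_c,\qquad(\mathbf W_0^2\mathbf x)_i=\tfrac49(\mathbf W^2\mathbf x)_i+\tfrac29h_c+\tfrac13\bar x_c.$$

Thus $n^{-1}\mathbf Z^\top\mathbf D=\mathbf F\boldsymbol\Gamma+o_p(1)$, where $\mathbf F$ is triangular with diagonal $(4/9,2/3,1,1)$ and its other entries are multiples of $h_1+h_2$. The same formulas show that $\boldsymbol\Omega$ exists and that $\mathbf Q=\mathbb E[\mathbf F]\boldsymbol\Gamma$, so Assumption 3 holds. It follows that $\sqrt n(\widehat{\boldsymbol\theta}-\boldsymbol\theta_0)=O_p(1)$.

The vector $\boldsymbol\zeta=9\mathbf W_0^2\mathbf x-2\mathbf x-(h_1+h_2)\mathbf 1$ lies in the column space of $\mathbf Z$. Hence $\boldsymbol\zeta^\top\mathbf D(\widehat{\boldsymbol\theta}-\boldsymbol\theta_0)=\boldsymbol\zeta^\top\boldsymbol\varepsilon$. With opposite signs on the two cycles,

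$$\zeta_i=x_{i-2}+x_{i+2}\pm(h_1-h_2)+3\bar x_c.$$

Therefore $n^{-1}\boldsymbol\zeta^\top\mathbf D\to(1/2,0,0,0)$ in probability. Given $\mathbf x$, the variable $n^{-1/2}\boldsymbol\zeta^\top\boldsymbol\varepsilon$ is centered normal with variance $2+(h_1-h_2)^2+o_p(1)$. For independent standard normal $\xi_1,\xi_2$, we obtain

$$\sqrt n\,\widehat\beta\xrightarrow{d}\sqrt{8(1+\xi_1^2)}\;\xi_2.$$

This limit has kurtosis $9/2$ and is not normal. The printed theorem is therefore false, and Assumption B cannot simply be deleted.

### Design 2: Exogeneity Only on Average

Let $\mathcal G_0$ be a cycle and let $\xi$ be a fair random sign. Set $\mathcal G=\mathcal G_0$ if $\xi=1$, and delete one link if $\xi=-1$. Put $\varepsilon_i=e_i+\xi/\sqrt n$, where $\mathbf e$ is a standard normal vector and $\mathbf x,\mathbf e,\xi$ are independent.

Assumption 1 holds unconditionally. Given the networks, the other hypotheses of Theorem 2 hold, including B(b), with $\mathbf Q=\boldsymbol\Omega=\boldsymbol\Gamma$ and $\boldsymbol\mu_n=(0,0,\xi,0)^\top$.

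By the last part of Theorem 2, $\sqrt n$ times the estimated intercept converges conditionally to $\mathcal N(\xi,1)$. Its unconditional limit has characteristic function $e^{-t^2/2}\cos t$ and is not normal.

## 6 Conclusion

The limit theory for this estimator follows from elementary inequalities under the original sparsity condition. It also requires scores that are centered given the networks and some restriction on the randomized network. Bounded column sums are easy to check, and they hold for networks of bounded degree and for row-normalized group assignments. We do not claim that Assumptions A and B are the weakest possible.

## Appendix A: Proofs of Main Results

Let $\{\mathbf r_i\}$ be any array satisfying (2.1). Call a function $Y$ of at most two of the $\mathbf r_i$ **tame** if there are an envelope $R$ with $\|R\|_p\lesssim1$ and, for each $L\ge1$, a function $Y^L$ of the same arguments such that

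$$\|Y^L\|_{BL}\lesssim L,\qquad |Y|,|Y^L|\le R,\qquad Y^L=Y\ \text{ on }\{R\le L\}.$$

Taking absolute values and adding bounded constants preserve tameness. Each $Y^\tau$ is itself tame, uniformly in $\tau\ge1$, with approximations $Y^{\min(L,\tau)}$. We write $[t]_L=\max(-L,\min(t,L))$.

**Proof of Theorem 1.** The expectation equals $n\mathbf Q_n(\boldsymbol\theta_0-\boldsymbol\theta)$. This identity holds with unconditional expectations as well. ∎

**Proof of Theorem 2.** Fix a vector $\mathbf v$. We first write $\mathbf v^\top\mathbf Z^\top\boldsymbol\varepsilon=\sum_{i,j}b_{ij}Y_{ij}$, where the $Y_{ij}$ are tame and $(b_{ij})$ is nonnegative with bounded row and column sums.

In case B(a), use the scores as the underlying array. Take $(b_{ij})=\mathbf I$, $Y_{ii}=\mathbf v^\top\mathbf z_i\varepsilon_i$, $Y_{ii}^L=[Y_{ii}]_L$ and $R=|Y_{ii}|$.

In case B(b), take $(b_{ij})=\mathbf I+\mathbf W_0+\dots+\mathbf W_0^\kappa$. Then $\mathbf v^\top\mathbf z_i=\sum_jb_{ij}\eta_{ij}$, where $\eta_{ij}$ is affine in $\mathbf x_j$ with bounded coefficients, and is zero if $b_{ij}=0$. Set

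$$Y_{ij}=\varepsilon_i\eta_{ij},\qquad Y_{ij}^L=\big[[\varepsilon_i]_L[\eta_{ij}]_L\big]_L,\qquad R=|\varepsilon_i|+|\eta_{ij}|+|Y_{ij}|.$$

The envelope is bounded in $L^p$ by B(b) and Assumption 8, because $\varepsilon_i$ is a coordinate of the score.

Apply Lemma B.3 to the centered $Y_{ij}$. Since $\mathbf v$ is arbitrary,

$$n^{-1/2}\mathbf Z^\top\boldsymbol\varepsilon-\boldsymbol\mu_n\xrightarrow{d}\mathcal N(\mathbf 0,\boldsymbol\Omega).$$

By Lemma B.4 and Assumption 3, $\widehat{\boldsymbol\theta}$ exists with probability tending to one, and

$$\sqrt n(\widehat{\boldsymbol\theta}-\boldsymbol\theta_0)=(\mathbf H+o_p(1))\,n^{-1/2}\mathbf Z^\top\boldsymbol\varepsilon.$$

Slutsky's theorem gives both limits, and consistency follows. Substituting $\mathbf A=\boldsymbol\Omega^{-1}$ gives the efficient variance. ∎

## Appendix B: Auxiliary Results

Throughout, (2.1) and (4.1) hold.

**Lemma B.1** (Covariances). *Let $F$ and $G$ be products of tame variables, with $q\le4$ factors in total, whose node sets are at distance at least $d$. Let $F^L$ and $G^L$ be the products of the approximations at level $L$. Then*

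$$|\operatorname{cov}(F,G)-\operatorname{cov}(F^L,G^L)|\lesssim L^{q-p},\qquad|\operatorname{cov}(F,G)|\lesssim\lambda_d^{1-q/p}.$$

**Proof.** Let $R$ be one plus the sum of the envelopes. The variables $F$, $G$, $FG$ and their approximations are bounded by $R^q$, and the approximations are exact on $\{R\le L\}$. The first bound follows from $\mathbb E[R^q;R>L]\le L^{q-p}\mathbb E R^p$. By (2.1), $|\operatorname{cov}(F^L,G^L)|\lesssim L^q\lambda_d$. Take $L=\lambda_d^{-1/p}$, or let $L\to\infty$ if $\lambda_d=0$. ∎

Let $B_i(d)$ be the number of nodes within distance $d$ of $i$, with $B_i(-1)=0$. Put

$$N_i=B_i(m),\qquad\Lambda_{k,i}=\sum_{d\le m}\omega_k(d)s_i(d)\ge1.$$

**Lemma B.2** (Counting). *If $(M_{ij})$ is nonnegative with bounded row and column sums, then for $k=1,2$,*

$$\sum_{i,j}M_{ij}\,\Lambda_{k,i}\,N_j^k=o(n^{1+k/2}).$$

**Proof.** Let $\rho_j$ be the least radius with $B_j(\rho_j)\ge N_j/4$. We first show that for every $d\ge0$ and $v\ge1$, writing $a_i=a_i(d)$,

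$$\sum_{j:\,\rho_j\ge d}N_j^v\le4\sum_i(4a_i)^v.\tag{B.1}$$

Suppose $d\le d(i,j)\le m$, and let $h$ be $d$ steps from $i$ on a shortest path to $j$. Every $l$ with $d(j,l)\ge d(i,j)$ has $d(h,l)\ge d$. Hence

$$N_i\le a_i+B_j(d(i,j)-1).\tag{B.2}$$

The nodes $j$ with $N_j\le4a_j$ contribute at most $\sum_j(4a_j)^v$ to (B.1). Let $J$ consist of the remaining nodes with $\rho_j\ge d$. For $j\in J$, take the $\lceil N_j/2\rceil$ nodes nearest to $j$, breaking ties arbitrarily, and discard those at distance less than $d$. The remaining set $E_j$ has more than $N_j/4$ elements.

For $i\in E_j$, applying (B.2) in both directions gives

$$\tfrac34N_j\le N_j-a_j\le N_i\le a_i+\tfrac12N_j.$$

Thus $N_j\le4a_i$ and $N_i\le3a_i$. A node $i$ lies in at most $N_i$ of the sets $E_j$, so

$$\sum_{j\in J}N_j^v\le4\sum_{j\in J}\sum_{i\in E_j}(4a_i)^{v-1}\le3\sum_i(4a_i)^v.$$

This proves (B.1).

Now put $\Delta_{ij}=\sum_{d\le\rho_j}\omega_k(d)s_i(d)$. For each $d$, apply Hölder's inequality with weights $M_{ij}$, and then (B.1) with $v=ku$. The resulting constant does not depend on $u$, so by (4.1)

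$$\sum_{i,j}M_{ij}\Delta_{ij}N_j^k=\sum_d\omega_k(d)\sum_{i,j:\,\rho_j\ge d}M_{ij}s_i(d)N_j^k\lesssim n\sum_d\omega_k(d)c_n(d,m,k)=o(n^{1+k/2}).\tag{B.3}$$

If $N_i\le N_j$, monotonicity of $\omega_k$ gives $\Lambda_{k,i}\le\Delta_{ij}+N_j\omega_k(\rho_j)\le\Delta_{ij}+4\Delta_{jj}$. In particular $\Lambda_{k,i}\le5\Delta_{ii}$, which handles the case $N_i>N_j$. In either case,

$$\Lambda_{k,i}N_j^k\le\Delta_{ij}N_j^k+4\Delta_{jj}N_j^k+5\Delta_{ii}N_i^k.$$

Sum against $M_{ij}$, and apply (B.3) to $(M_{ij})$ and to the identity matrix. ∎

**Lemma B.3** (Central limit theorem). *Let $(b_{ij})$ be nonnegative with bounded row and column sums. For each pair $\alpha=(i,j)$, let $Y_\alpha$ be a centered tame function of $(\mathbf r_i,\mathbf r_j)$. If the variance of $n^{-1/2}\sum_\alpha b_\alpha Y_\alpha$ tends to $\sigma^2<\infty$, then this sum converges in distribution to $\mathcal N(0,\sigma^2)$.*

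**Proof.** Write $\alpha\sim\beta$ if the two pairs, viewed as node sets, are within distance $m$. For $\alpha=(i,j)$, put $N_\alpha=N_i+N_j$ and $\Lambda_{k,\alpha}=\Lambda_{k,i}+\Lambda_{k,j}$. The pairs containing a given node have bounded total weight, so

$$\sum_\alpha b_\alpha\lesssim n,\qquad\sum_{\beta\sim\alpha}b_\beta\lesssim N_\alpha,\qquad\sum_{\beta\sim\alpha}b_\beta\,\omega_k(d(\alpha,\beta))\lesssim\Lambda_{k,\alpha}.$$

Lemma B.2, applied to $(b_{ij})$, its transpose and the identity, gives

$$\sum_\alpha b_\alpha N_\alpha^k\Lambda_{k,\alpha}=o(n^{1+k/2}),\qquad\text{and hence}\qquad\sum_{\alpha\sim\beta}b_\alpha b_\beta=o(n^{3/2}).$$

Define $\tau$ by $\tau^{p-2}=\sqrt n$. By (4.1), $\lambda_m=o(n^{-3/2-3/(2p-2)})$. Since $p>4$, we have $1/(p-2)\le3/(2p-2)$ and $1-2/p\ge\frac23(1-1/p)$. Therefore

$$\tau^2\le\sqrt n,\qquad n^{3/2}\tau^2\lambda_m\to0,\qquad n\lambda_m^{1-2/p}\to0.$$

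The variables $V_\alpha=Y_\alpha^\tau-\mathbb EY_\alpha^\tau$ are centered and tame, with $\|V_\alpha\|_{BL}\lesssim\tau$. Put

$$S=\frac1{\sqrt n}\sum_\alpha b_\alpha V_\alpha,\qquad U_\alpha=\frac1{\sqrt n}\sum_{\beta\sim\alpha}b_\beta V_\beta,\qquad T=\frac1{\sqrt n}\sum_\alpha b_\alpha V_\alpha U_\alpha.$$

The original sum differs from $S$ by $O(\sqrt n\,\tau^{1-p})=O(1/\tau)$ in $L^1$, so it suffices to treat $S$. For $t$ in a bounded interval, use Bolthausen's identity

$$Se^{\mathrm itS}=\mathrm itTe^{\mathrm itS}+\frac1{\sqrt n}\sum_\alpha b_\alpha V_\alpha e^{\mathrm it(S-U_\alpha)}+\frac{e^{\mathrm itS}}{\sqrt n}\sum_\alpha b_\alpha V_\alpha\big(1-e^{-\mathrm itU_\alpha}-\mathrm itU_\alpha\big).$$

*First term.* By Lemma B.1, $\mathbb ET$ differs from the variance of the original sum by at most a constant times

$$n\lambda_m^{1-2/p}+n^{-1}\tau^{2-p}\sum_{\alpha\sim\beta}b_\alpha b_\beta=o(1).$$

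Next,

$$\operatorname{var}T=n^{-2}\sum_{\alpha\sim\beta}\sum_{\gamma\sim\delta}b_\alpha b_\beta b_\gamma b_\delta\operatorname{cov}(V_\alpha V_\beta,V_\gamma V_\delta).$$

By (2.1), the terms with $d(\alpha\cup\beta,\gamma\cup\delta)>m$ total $O(n\tau^4\lambda_m)=o(1)$. In the other terms we may assume, at the cost of a factor four, that this distance equals $d(\alpha,\gamma)$. By Lemma B.1 and $2N_\alpha N_\gamma\le N_\alpha^2+N_\gamma^2$, they total at most a constant times

$$n^{-2}\sum_{\alpha\sim\gamma}b_\alpha b_\gamma N_\alpha N_\gamma\,\omega_2(d(\alpha,\gamma))\lesssim n^{-2}\sum_\alpha b_\alpha N_\alpha^2\Lambda_{2,\alpha}=o(1).$$

Thus $T\to\sigma^2$ in $L^2$.

*Second term.* The variable $S-U_\alpha$ depends on at most $n$ nodes, all farther than $m$ from $\alpha$. Changing one node at a time shows that its Lipschitz constant is $O(\tau/\sqrt n)=O(1)$. Applying (2.1) to real and imaginary parts gives $|\mathbb E[V_\alpha e^{\mathrm it(S-U_\alpha)}]|\lesssim n\tau\lambda_m$. The second term therefore has expectation $O(n^{3/2}\tau\lambda_m)=o(1)$.

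*Third term.* Since $|1-e^{-\mathrm ix}-\mathrm ix|\le x^2/2$ and the $V_\gamma$ are centered, its $L^1$ norm is at most a constant times

$$\frac1{\sqrt n}\sum_\alpha b_\alpha\mathbb E[|V_\alpha|U_\alpha^2]=n^{-3/2}\sum_\alpha\sum_{\beta,\gamma\sim\alpha}b_\alpha b_\beta b_\gamma\operatorname{cov}(|V_\alpha|V_\beta,V_\gamma).$$

The distance from $\gamma$ to $\alpha\cup\beta$ is at most $m$, and it equals $d(\alpha,\gamma)$ or $d(\beta,\gamma)$. By Lemma B.1, the weighted sum over $\gamma$ is $\lesssim\Lambda_{1,\alpha}+\Lambda_{1,\beta}$. By symmetry in $\alpha$ and $\beta$, the whole expression is $\lesssim n^{-3/2}\sum_\alpha b_\alpha N_\alpha\Lambda_{1,\alpha}=o(1)$.

Consequently $\varphi_n(t)=\mathbb Ee^{\mathrm itS}$ satisfies $\varphi_n'(t)=-\sigma^2t\,\varphi_n(t)+o(1)$, uniformly on bounded intervals. Integrating the derivative of $e^{\sigma^2t^2/2}\varphi_n(t)$ from zero gives $\varphi_n(t)\to e^{-\sigma^2t^2/2}$. Lévy's continuity theorem completes the proof. ∎

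**Lemma B.4** (Law of large numbers). *Under Assumptions 2, 4, 7, 8, A and B, $n^{-1}\mathbf Z^\top\mathbf D-\mathbf Q_n\to\mathbf 0$ in $L^1$.*

**Proof.** Put $\mathbf u=\mathbf W\mathbf X\boldsymbol\delta_0+\widetilde{\mathbf X}\boldsymbol\gamma_0+\boldsymbol\varepsilon$, so that $\mathbf W\mathbf y=\sum_{s\ge0}(\beta_0\mathbf W)^s\mathbf W\mathbf u$. Under either norm in Assumption A, the $s$th term has expected squared length $O(n\varrho^{2s})$. Each column of $\mathbf Z$ has expected squared length $O(n)$. The $s$th term thus contributes $O(\varrho^s)$ to $n^{-1}\mathbf Z^\top\mathbf D$ in $L^1$, uniformly in $n$.

It therefore suffices to treat, for fixed $\ell,s\ge0$, the form

$$n^{-1}\sum_{i,j}M_{ij}f_ig_j,\qquad (M_{ij})=(\mathbf W_0^\ell)^\top\mathbf W^s,$$

where $\mathbf f$ and $\mathbf g$ are columns of $[\mathbf 1,\mathbf X,\boldsymbol\varepsilon]$.

The entries of $\mathbf W^s$ are bounded and vanish beyond distance $s$. Its $j$th column sum is thus $\lesssim N_j$ once $m\ge s$. The same bound holds for $\mathbf W_0^\ell$ for large $n$, in either case of Assumption B. Hence $\sum_{i,j}M_{ij}\lesssim n$, and the $i$th row and column sums of $(M_{ij})$ are $\lesssim N_i$.

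Replace $f_ig_j$ by $[f_i]_L[g_j]_L$. By Assumption 7, the resulting $L^1$ error vanishes as $L\to\infty$, uniformly in $n$. For fixed $L$, (2.1) bounds the variance of the truncated form by a constant times

$$\lambda_m+n^{-2}\sum_{d(i,h)\le m}N_iN_h\lambda_{d(i,h)}\le\lambda_m+n^{-2}\sum_iN_i^2\Lambda_{2,i}.$$

This tends to zero by (4.1) and Lemma B.2. ∎
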